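\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\model}{\boldsymbol{\mathcal{P}}}
\newcommand{\Tl}{\widetilde{\Theta}}
\newcommand{\bTl}{\widetilde{\boldsymbol{\Theta}}}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\vh}{\widehat{\vartheta}}
\newcommand{\vl}{\vartheta_{\bl}}
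\newcommand{\vts}{\widehat{\vartheta}^{\mathrm{ts}}_{\bl}}
\newcommand{\smu}{s_{\bl}(\boldsymbol{\mu})}
\newcommand{\seta}{s_{\bl}(\boldsymbol{\eta})}
\newcommand{\MM}{\mathfrak{M}_{\bl}}

\title{Error bounds for learned Pareto sets:\\ How short can the proof be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal trade-offs between competing objectives often have to be learned
from data. The main theorem of \citet{wegel} bounds the error of a
two-stage estimator of these trade-offs by the error of its first stage.
We prove this theorem, with the same hypotheses and constant, by averaging
one scalar inequality per objective. No auxiliary lemma is used. The
mechanism is classical, and the saving over the shortest known derivations
is modest. More is gained for the accompanying minimax lower bound. For the
Euclidean norm, we obtain it from one chain of inequalities, improve its
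constant, and close a gap in the original argument. For general norms, we
show that it can fail.
\end{abstract}

\section{INTRODUCTION}

A predictor is rarely judged by a single number. It may have to be accurate
on several populations, or to balance accuracy against fairness. When such
objectives conflict, the natural target is their \emph{Pareto set}: the
models that cannot be improved in one objective without a loss in another.
Since the objectives depend on unknown distributions, this set has to be
estimated.

\citet{wegel} proposed to do so in two stages. One first estimates the
distributional parameters on which the objectives depend, using sparsity or
unlabeled data where available, and then minimizes a weighted sum of the
estimated objectives. Their main theorem (Theorem~1 in their paper) turns
any guarantee for the first stage into a guarantee for the second, and
their Theorem~2 is a minimax converse. Both proofs compare two optimality
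conditions, which suggests the question:
\begin{center}
\emph{How little is needed to pass between errors in the parameters and
errors in the Pareto set?}
\end{center}
Our answer has three parts.
\begin{itemize}
\item We prove the main theorem in one display, from the definition of
strong convexity, the Cauchy--Schwarz inequality, and the vanishing of a
gradient at a minimizer (Section~\ref{sec:main}). This removes both lemmas
quoted in the original proof. It is a shorter arrangement of a classical
argument, and we do not claim a new principle.
\item For the Euclidean norm, we shorten the computation behind the lower
bound, weaken its hypothesis and improve its constant. For product models,
the same computation gives minimax optimality with no dominance condition
on the weights (Sections~\ref{sec:lower} and~\ref{sec:application}).
\item We show that the lower bound, unlike the main theorem, is false for
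some other norms (Section~\ref{sec:norm}).
\end{itemize}

\section{SETTING AND NOTATION}

We work in the setting of \citet{wegel} and number our assumptions and
theorems to match theirs. Bold symbols stand for $K$-tuples and sets of
$K$-tuples, and $[K]=\{1,\dots,K\}$.

\subsection{Multi-objective learning}

A statistical model $\model$ is a set of tuples $\bP=(\PP^1,\dots,\PP^K)$
of distributions. The data $\mathcal D=(\mathcal D_1,\dots,\mathcal D_K)$
consist of labeled and unlabeled samples from each $\PP^k$. Each
distribution comes with an objective $\mathcal L_k$, which is a function of
$\vartheta\in\RR^m$. The following is in force everywhere.

\begin{assumption}\label{ass:param}
The $k$-th objective has the form $\mathcal L_k(\vartheta,\theta_k)$ for a
parameter $\theta_k=\theta_k(\PP^k)\in\RR^p$.
\end{assumption}

We fix a norm $\norm{\cdot}$ on $\RR^p$ and a set $\bTl\subset(\RR^p)^K$
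that contains $\bth=(\theta_1,\dots,\theta_K)$ for every $\bP\in\model$.
Let $\Tl_k$ be the projection of $\bTl$ onto its $k$-th component, and for
$t\in\Tl_k$ write
$g_k(t;\vartheta)=\nabla_\vartheta\mathcal L_k(\vartheta,t)$.

For weights $\bl$ in the probability simplex $\Delta^K$, the \emph{linear
scalarization} is $s_\bl(x)=\sum_k\lambda_kx_k$. The estimand $\vl$ is a
minimizer of $\sum_k\lambda_k\mathcal L_k(\cdot,\theta_k)$ over $\RR^m$.

\subsection{The two-stage estimator}

\begin{definition}[\citealp{wegel}]
In the first stage, compute any estimate
$\widehat{\bth}=(\thh_1,\dots,\thh_K)$ from $\mathcal D$. In the second
stage, return a minimizer $\vts$ of
$\sum_k\lambda_k\mathcal L_k(\cdot,\thh_k)$ over $\RR^m$.
\end{definition}

For differentiable objectives, the two minimizers satisfy
\begin{equation}\label{eq:stationary}
\sum_{k=1}^K\lambda_kg_k(\theta_k;\vl)=0
\qquad\text{and}\qquad
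\sum_{k=1}^K\lambda_kg_k(\thh_k;\vts)=0 .
\end{equation}
Our bounds use nothing else about them.

\section{THEORETICAL GUARANTEES}

We state the upper bound first, then the lower bound, and then combine them
in an example.

\subsection{Main result}\label{sec:main}

The next two assumptions are those of \citet{wegel}, with their definition
of strong convexity written out.

\begin{assumption}[Strong convexity]\label{ass:convex}
There are $\mu_1,\dots,\mu_K\ge0$, with $\mu_j>0$ for some $j$, such that
for all $k\in[K]$ and $t\in\Tl_k$, the function $\mathcal L_k(\cdot,t)$ is
differentiable and
\begin{equation}\label{eq:convex}
\mathcal L_k(y,t)\ge\mathcal L_k(x,t)+\inner{g_k(t;x)}{y-x}
+\frac{\mu_k}{2}\norm{y-x}_2^2\qquad\text{for all }x,y\in\RR^m .
\end{equation}
\end{assumption}

\begin{assumption}[Lipschitz dependence on the parameter]\label{ass:lip}
There are functions $\zeta_k\ge0$ such that for all $k\in[K]$,
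$t,t'\in\Tl_k$ and $\vartheta\in\RR^m$,
\[
\norm{g_k(t;\vartheta)-g_k(t';\vartheta)}_2\le\zeta_k(\vartheta)\norm{t-t'}.
\]
We set $\zeta=\max_k\zeta_k$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~1]{wegel}}]\label{thm:upper}
Under Assumptions~\ref{ass:convex} and~\ref{ass:lip}, every
$\bl\in\Delta^K$ with $\lambda_j>0$ and every $\widehat{\bth}\in\bTl$
satisfy
\[
\norm{\vts-\vl}_2\le\frac{\zeta(\vl)}{\smu}
\sum_{k=1}^K\lambda_k\norm{\thh_k-\theta_k}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It tests each objective
separately against the error vector $\vts-\vl$. The weights enter only in a
final average, in which the gradients cancel by \eqref{eq:stationary}. The
constant is sharp: equality holds for the Euclidean norm when
$\mathcal L_k(\vartheta,t)=\frac12\norm{\vartheta-t}_2^2$ and all
$\thh_k-\theta_k$ are equal.

\paragraph{What is saved.}
The original proof sums the objectives first and then estimates norms of
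gradients. It quotes two lemmas: that a weighted sum of strongly convex
functions is strongly convex, and that the gradient of a $\mu$-strongly
convex function expands distances by a factor $\mu$ (facts (A.3) and (A.1)
in \citealp{wegel}). It then splits the sum again with the triangle
inequality. Because we sum last, and sum only scalars, we need neither
lemma and no triangle inequality. We do keep the step that underlies
(A.1), namely adding two copies of \eqref{eq:convex}. Compared with the
shortest arguments in the literature (Section~\ref{sec:related}), the gain
is therefore a few steps, and the idea is the same.

\subsection{Tightness and the minimax lower bound}\label{sec:lower}

The minimax errors for the Pareto point and for the parameters are
\[
\MM=\inf_{\vh}\sup_{\bP\in\model}\EE\norm{\vh-\vl}_2
\qquad\text{and}\qquad
\delta_k=\inf_{\thh_k}\sup_{\bP\in\model}\EE\norm{\thh_k-\theta_k},
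\]
where the infima range over all measurable functions of $\mathcal D$. We
take the $\delta_k$ to be finite and $\vl$ to exist for every
$\bP\in\model$. The lower bound needs no convexity.

\begin{assumption}[Identifiability]\label{ass:ident}
The objectives are differentiable in $\vartheta$, and there are
$\eta_k,\eta_k'>0$ such that for all $k\in[K]$, $t,t'\in\Tl_k$ and
$\vartheta,\vartheta'\in\RR^m$,
\begin{align}
\norm{g_k(t;\vartheta)-g_k(t';\vartheta')}_2
&\le\eta_k\bigl(\norm{t-t'}+\norm{\vartheta-\vartheta'}_2\bigr),
\label{eq:forward}\\
\norm{t-t'}_2&\le\eta_k'\norm{g_k(t;\vartheta)-g_k(t';\vartheta)}_2 .
\label{eq:inverse}
\end{align}
\end{assumption}

In place of \eqref{eq:inverse}, \citet{wegel} require the stronger
condition that the inverse $g_k^{-1}(\cdot;\vartheta)$ is also Lipschitz in
$\vartheta$, that is,
\begin{equation}\label{eq:original}
\norm{t-t'}_2\le\eta_k'\bigl(\norm{g_k(t;\vartheta)-g_k(t';\vartheta')}_2
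+\norm{\vartheta-\vartheta'}_2\bigr).
\end{equation}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:ident} with $\norm{\cdot}=\norm{\cdot}_2$, every
$\bl\in\Delta^K$ satisfies
\[
\MM\ge\frac{1}{\seta}\max_{k\in[K]}
\Bigl(\frac{\lambda_k}{\eta_k'}\delta_k
-\sum_{i\ne k}\lambda_i\eta_i\delta_i\Bigr)_+ .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The original statement has
$1+\seta$ in place of $\seta$ and leaves the norm unspecified; we return to
the norm in Section~\ref{sec:norm}. The reduction is that of \citet{wegel}:
an estimator $\vh$ of $\vl$ yields an estimator of $\theta_k$ by solving
the stationarity equation. The simplification is to invert $g_k$ only at
the point $\vh$, so that two different inverses never have to be compared.

\paragraph{Optimality across the simplex.}
Theorem~\ref{thm:lower} is informative only when one term
$\lambda_k\delta_k$ dominates the others. The subtracted sum is the price
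of not knowing the remaining parameters. If these can be held fixed, it
disappears.

\begin{corollary}\label{cor:product}
In the setting of Theorem~\ref{thm:lower}, suppose that
$\model=\mathcal P_1\times\dots\times\mathcal P_K$ and that
$\mathcal D_1,\dots,\mathcal D_K$ are independent. Then
\[
\MM\ge\frac{1}{\seta}\max_{k\in[K]}\frac{\lambda_k}{\eta_k'}\delta_k .
\]
\end{corollary}

The proof is in Appendix~\ref{app:product}.

\subsection{Application to linear regression}\label{sec:application}

Consider $K$ independent regression problems $Y=\inner{X}{\beta_k}+\xi$,
where each $\beta_k$ ranges over its own set, for instance the sparse
vectors in the unit ball. Suppose the matrices $\Sigma_k=\EE[XX^\top]$ are
known and satisfy $b^2\mathbf I\preceq\Sigma_k\preceq B^2\mathbf I$ with
$b>0$. For the squared loss, $\theta_k=\beta_k$ and
$g_k(t;\vartheta)=2\Sigma_k(\vartheta-t)$. All assumptions hold on the
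whole parameter space, with $\mu_k=2b^2$, $\zeta_k=\eta_k=2B^2$ and
$\eta_k'=1/(2b^2)$. Corollary~\ref{cor:product} and
Theorem~\ref{thm:upper} give
\[
\frac{b^2}{B^2}\max_{k\in[K]}\lambda_k\delta_k
\;\le\;\MM\;\le\;
\frac{B^2}{b^2}\sum_{k=1}^K\lambda_k\delta_k .
\]
With a minimax first stage, the two-stage estimator is thus optimal up to a
factor $KB^4/b^4$ for every $\bl\in\Delta^K$. The lower bound in
Corollary~1 of \citet{wegel} assumes a dominant weight.

\subsection{Necessity of a condition on the norm}\label{sec:norm}

The original proof of the lower bound applies $g_k^{-1}$ to a vector that
may lie outside the image of $g_k$. For the Euclidean norm, we repair this
by a Lipschitz extension. For an arbitrary norm, no repair is possible.

\begin{proposition}\label{prop:norm}
For $\norm{\cdot}=\norm{\cdot}_1$, $K=2$ and $\bl=(\frac12,\frac12)$, there
is a model that satisfies \eqref{eq:forward} and \eqref{eq:original} with
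$\eta_k=\eta_k'=1$, and in which $\MM=0$ but $\delta_1>\delta_2$.
Condition \eqref{eq:original} holds even with $\norm{t-t'}_1$ on its left.
\end{proposition}

The proof is in Appendix~\ref{app:norm}. In this model, Theorem~2 of
\citet{wegel} would give $\MM\ge(\delta_1-\delta_2)/4>0$. Their
applications of that theorem use the Euclidean norm and are not affected.

\section{RELATED WORK}\label{sec:related}

Generalization bounds for multi-objective learning were given by
\citet{cortes} and \citet{sukenik}. The two-stage framework and the two
theorems revisited here are due to \citet{wegel}. Later, \citet{wegel2}
studied a semi-supervised procedure for Bregman losses over general
function classes.

Theorem~\ref{thm:upper} belongs to the stability theory of optimization
problems. Adding two copies of \eqref{eq:convex} to obtain strong
monotonicity of the gradient is textbook material
\citep[Section~2.1.3]{nesterov}, and \citet{dafermos} used strong
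monotonicity for the sensitivity analysis of variational inequalities. The
closest argument to ours that we know is the proof of Theorem~3.5 in
\citet{perdomo}, which \citet[Appendix~C]{anagnostides} extend to general
norms. It also tests two optimality conditions against the difference of
the minimizers, but it works with the averaged loss. Other short arguments
compare function values and need different hypotheses.
\citet[Lemma~B.6]{mairal} differentiates with respect to the parameter, and
\citet[Proposition~4.32]{bonnans} control the perturbation on a
neighborhood rather than at the single point $\vl$.

The extension lemma used for Theorem~\ref{thm:lower} is due to
\citet{kirszbraun}, and the proof we include is a known minimax argument in
the style of \citet{minty}. Freezing nuisance parameters, as in
Corollary~\ref{cor:product}, is a standard device for lower bounds.

\section{CONCLUSIONS \& FUTURE WORK}

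The upper and the lower bound each reduce to one computation. The upper
bound exchanges true and estimated parameters at the true minimizer, and
the lower bound exchanges them at the estimated one. We have not determined
which models with shared parameters admit the bound of
Corollary~\ref{cor:product}. It would also be useful to have an equally
direct argument for Chebyshev scalarization, where the weights in
\eqref{eq:stationary} depend on the parameters.

\appendix
\section{DEFERRED PROOFS}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $h=\vts-\vl$. For each $k$, add the two instances of \eqref{eq:convex}
with $t=\thh_k$ and $\{x,y\}=\{\vl,\vts\}$, and then apply Cauchy--Schwarz
and Assumption~\ref{ass:lip} at $\vl$:
\begin{align*}
\mu_k\norm{h}_2^2
&\le\inner{g_k(\thh_k;\vts)-g_k(\thh_k;\vl)}{h}\\
&\le\inner{g_k(\thh_k;\vts)-g_k(\theta_k;\vl)}{h}
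+\zeta(\vl)\,\norm{\thh_k-\theta_k}\,\norm{h}_2 .
\end{align*}
Average over $k$ with the weights $\lambda_k$. The inner products in the
last line average to zero by \eqref{eq:stationary}. Dividing by
$\smu\norm{h}_2$ gives the claim, which is trivial if $h=0$.
\end{proof}

The minimizers named in the statement exist: by \eqref{eq:convex} with
$x=0$ and $\smu\ge\lambda_j\mu_j>0$, the scalarized objectives, which are
continuous, tend to infinity with $\norm{\vartheta}_2$. They are unique, by
the proof above applied to two minimizers for the same parameter tuple.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The following lemma serves only to make the estimator below well defined.
Its proof follows the main argument.

\begin{lemma}[Kirszbraun]\label{lem:extend}
Let $f$ be an $L$-Lipschitz map from a nonempty subset $S$ of a Euclidean
space to a Euclidean space. For every point $a\notin S$, one can choose a
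value $f(a)$ such that $\norm{f(a)-f(t)}_2\le L\norm{a-t}_2$ for all
$t\in S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $k$ with $\lambda_k>0$; other indices contribute zero to the maximum.
For each $\vartheta$, use Lemma~\ref{lem:extend} to define the
$\eta_i$-Lipschitz maps $g_i(\cdot;\vartheta)$, $i\ne k$, on all of
$\RR^p$, and the $\eta_k'$-Lipschitz map $g_k^{-1}(\cdot;\vartheta)$ on all
of $\RR^m$. Given estimators $\vh$ and $\thh_i$ for $i\ne k$, set
\[
u=-\frac1{\lambda_k}\sum_{i\ne k}\lambda_ig_i(\thh_i;\vh)
\qquad\text{and}\qquad
\thh_k=g_k^{-1}(u;\vh).
\]
We may assume that the given estimators take countably many values, since
rounding to a fine grid changes their risks arbitrarily little. Then
$\thh_k$ is measurable. Using $\theta_k=g_k^{-1}(g_k(\theta_k;\vh);\vh)$,
then the first equation in \eqref{eq:stationary}, and then the Lipschitz
bounds on the $g_i$, we get
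\begin{align}
\frac{\lambda_k}{\eta_k'}\norm{\thh_k-\theta_k}
&\le\lambda_k\norm{g_k(\theta_k;\vh)-u}_2\notag\\
&=\Bigl\|\sum_{i=1}^K\lambda_i\bigl(g_i(\theta_i;\vh)-g_i(\theta_i;\vl)\bigr)
+\sum_{i\ne k}\lambda_i\bigl(g_i(\thh_i;\vh)-g_i(\theta_i;\vh)\bigr)\Bigr\|_2
\notag\\
&\le\seta\norm{\vh-\vl}_2
+\sum_{i\ne k}\lambda_i\eta_i\norm{\thh_i-\theta_i}.\label{eq:chain}
\end{align}
Take expectations, the supremum over $\bP$, and the infimum over the given
estimators. This yields
$\lambda_k\delta_k/\eta_k'\le\seta\MM+\sum_{i\ne k}\lambda_i\eta_i\delta_i$,
which is the claim.
\end{proof}

The Euclidean structure of $\RR^p$ was needed only for the extension. If
\eqref{eq:inverse} holds with $\norm{t-t'}$ on its left, then
\eqref{eq:chain} holds in any norm whenever $\thh_i\in\Tl_i$ for $i\neq k$
and $u$ lies in the image of $g_k(\cdot;\vh)$. These are the conditions
that the original proof takes for granted.

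\begin{proof}[Proof of Lemma~\ref{lem:extend}]
We need a common point of the closed balls with centers $f(t)$ and radii
$r_t=L\norm{a-t}_2$. By compactness, we may assume that $S$ is finite. For
a probability vector $w$ on $S$, let $b_w=\sum_tw_tf(t)$ and
\[
V(w)=\sum_tw_t\bigl(\norm{f(t)}_2^2-r_t^2\bigr)-\norm{b_w}_2^2
=\frac12\sum_{t,t'}w_tw_{t'}\norm{f(t)-f(t')}_2^2-\sum_tw_tr_t^2 .
\]
Then $V\le0$, because $f$ is $L$-Lipschitz and the variance
$\frac12\sum_{t,t'}w_tw_{t'}\norm{t-t'}_2^2$ is at most
$\sum_tw_t\norm{t-a}_2^2$. Let $w$ maximize $V$. The derivative of $V$ at
$w$ along the segment to the point mass at $t$ equals
$\norm{f(t)-b_w}_2^2-r_t^2-V(w)$ and is nonpositive. Hence
$\norm{f(t)-b_w}_2\le r_t$ for every $t$, and we set $f(a)=b_w$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:product}}\label{app:product}

\begin{proof}
We may assume $\MM<\infty$. Fix $k$ with $\lambda_k>0$, distributions
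$\QQ^i\in\mathcal P_i$ for $i\ne k$, and a countably valued estimator $\vh$
with worst-case risk $R<\infty$. Apply \eqref{eq:chain} with the constant
estimators $\thh_i=\theta_i(\QQ^i)$. Whenever $\PP^i=\QQ^i$ for all
$i\ne k$, the last sum vanishes, so
\[
\EE\norm{\thh_k-\theta_k}_2\le\eta_k'\,\seta R/\lambda_k .
\]
Now integrate $\thh_k$ over $(\mathcal D_i)_{i\ne k}$ drawn from the
$\QQ^i$. By Fubini's theorem, the integral exists almost surely under every
$\PP^k\in\mathcal P_k$; set it to zero where it does not. By Jensen's
inequality, the resulting estimator obeys the same risk bound. It depends
on $\mathcal D_k$ alone, so the bound holds on all of $\model$. Thus
$\delta_k\le\eta_k'\,\seta R/\lambda_k$, and we let $R$ tend to $\MM$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:norm}}\label{app:norm}

\begin{proof}
We use two four-point sets in $\RR^3$ that have the same $\ell_1$-distances
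but different radii. Let $a_1,\dots,a_4$ be $(0,0,0)$, $(1,1,0)$,
$(1,0,1)$, $(0,1,1)$, let $b_1,\dots,b_4$ be $(\pm1,0,0)$, $(0,\pm1,0)$,
and let $v_j=\sqrt2\,a_j$. For $j\ne l$,
\begin{equation}\label{eq:isometric}
\norm{a_j-a_l}_1=\norm{b_j-b_l}_1=\norm{v_j-v_l}_2=2 .
\end{equation}
The model has four elements. In the $j$-th one, $X$ is constant and
$Y\sim\mathcal N(j\varepsilon,1)$ under both $\PP^1$ and $\PP^2$, where
$\varepsilon>0$. Its parameter is $\bth=(a_j,b_j)$, and $\bTl$ consists of
these four pairs. The objectives on $\RR^3$ are
\[
\mathcal L_1(\vartheta,a_j)=\tfrac12\norm{\vartheta-v_j}_2^2,
\qquad
\mathcal L_2(\vartheta,b_j)=\tfrac12\norm{\vartheta+v_j}_2^2 .
\]
Their gradients are $\vartheta\mp v_j$. By \eqref{eq:isometric} and the
triangle inequality, \eqref{eq:forward} and \eqref{eq:original} hold with
constants $1$, even with the larger quantity $\norm{t-t'}_1$ on the left of
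\eqref{eq:original}. Moreover, $\vl=0$ for every $j$, so $\MM=0$.

The estimator $\thh_2=0$ shows that $\delta_2\le1$. Each coordinate equals
$0$ for two of the $a_j$ and $1$ for the other two, so
$\frac14\sum_j\norm{z-a_j}_1\ge\frac32$ for every $z\in\RR^3$. If $q_j$ is
the joint density of the observed labels in the $j$-th element of the
model, then
\[
\delta_1\ge\inf_{\thh_1}\frac14\sum_{j=1}^4\int\norm{\thh_1-a_j}_1\,q_j
\ge\frac32\int\min_jq_j .
\]
For fixed sample sizes, the last integral tends to $1$ as
$\varepsilon\to0$. Hence $\delta_1>1\ge\delta_2$ for small $\varepsilon$.
\end{proof}

\end{document}
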